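# Tight Limits on Manipulation in Fair Multi-resource Allocation for Mobile Edge Computing with Multiple Access Points

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meskar and Liang showed that, in mobile edge computing (MEC) with several access points (APs), Pareto Optimality (PO) and Strategy-Proofness (SP) cannot be combined with either Sharing Incentive (SI) or Envy-Freeness (EF). We ask how much manipulation is unavoidable, as measured by the incentive ratio: the largest factor by which a user can increase its number of tasks by lying. We prove that every rule satisfying PO and SI has ratio at least $2-4/\sqrt n$ on environments with $n\ge4$ users, two APs, and $\lfloor\sqrt n\rfloor$ computing resource types. The Maximum Task Product (MTP) rule has ratio $2-1/n$, so the best ratio over all environments is exactly 2. For two users the best ratio is exactly $4/3$. When bandwidth is the only resource and there are $n+1$ APs, a rule satisfying PO and EF has ratio at least $2n/(n+1)$, provided that it is continuous, or symmetric, or $n\le5$. In contrast, when tasks need computing resources and allocations are non-wasteful, we give a rule that satisfies PO, EF, and SP exactly.

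## 1 INTRODUCTION

An MEC task consumes link bandwidth at an AP and computing resources at one of that AP's servers. Channel quality varies, so the bandwidth that a task consumes depends on both the user and the AP. The scheduler learns these demands from the users. Ideally it would leave no room for improvement (PO), create no envy (EF), guarantee each user the value of an equal split (SI), and never reward a false report (SP).

Meskar and Liang [11] proved that with two or more APs no rule satisfies PO+EF+SP or PO+SI+SP. They gave up SP and proposed MTP, which keeps the other three properties. Their theorems show that some profitable lie exists, but not how profitable it must be, and so they leave open whether a fair and efficient rule can be almost strategy-proof. Moreover, their counterexamples contain no computing resources.

We address both points in the model of [11]. Our contributions are the following.

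- **The exact cost of PO and SI.** With $n>k\ge2$, where $k$ is the number of computing resource types, and with any number of APs greater than one, every rule satisfying PO and SI has incentive ratio at least $2k(n-k)/((k+1)n-k)$ (Theorem 1). Nothing else is assumed about the rule. The bound approaches 2 as $k$ and $n/k$ grow, which matches MTP (Theorem 3 and Corollary 1).
- **Bandwidth-only environments.** With $n$ users and $n+1$ APs, every rule satisfying PO and EF has ratio at least $2n/(n+1)$ if it is continuous, if it is symmetric, or if $n\le5$ (Theorem 2). Over all bandwidth-only environments, the optimum is therefore 2 among continuous or symmetric rules, and it lies in $[5/3,2]$ among all rules.
- **Two users.** The best ratio under PO and SI is exactly $4/3$, and a rule attaining it also satisfies EF (Theorem 4). The ratio of MTP is $3/2$.
- **Strategy-proofness without SI.** If there is at least one computing resource, a max-min rule satisfies PO, EF, and SP for any number of APs (Theorem 5). Thus the first impossibility theorem of [11] depends on admitting tasks that need no computing.

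Sec. 2 reviews earlier work, and Sec. 3 fixes the model. Sec. 4 examines existing rules. Sec. 5 proves the lower bounds and the matching upper bounds. Sec. 6 presents the strategy-proof rule, and Sec. 7 concludes.

## 2 RELATED WORK

Dominant Resource Fairness (DRF) [8] has all four properties on a single server. It was extended to heterogeneous servers in [16, 17], and all four properties remain attainable when the servers sit behind a single AP [12]. Our rule in Sec. 6 uses the global dominant share of [17], with bandwidth left out of the share. Its analysis follows a familiar pattern for lexicographic max-min rules [9, 10].

A bandwidth-only environment is an economy with linear utilities. There, efficiency and SP are known to conflict with even weak fairness requirements [2, 6, 14]. These results are qualitative. Schummer [15] studied efficient two-agent rules with small gains from lying, and Zivan et al. [18] proposed a method for reducing such gains under PO and EF. Cole et al. [7] obtain SP by discarding resources, which gives up PO.

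The incentive ratio was introduced by Chen et al. [5]. For Nash welfare maximization, of which MTP is an instance, it equals 2 under Leontief and linear utilities [4, 5]. Two later papers are closest to ours.

Bei et al. [3] extend the value 2 to cake cutting and give an instance on which Nash welfare has ratio $2-1/n$. They also prove a lower bound for mechanisms that approximate the Nash allocation. Their envy-free two-agent mechanism has ratio $4/3$, but PO is not among its stated guarantees.

Aziz et al. [1] prove the upper bound 2 for arbitrary concave utilities, so the constant in our Theorem 3 is theirs and we only sharpen it to $2-1/n$. For dividing a public budget, they show that 2 is optimal within three classes of rules, defined by group fairness or structural conditions.

Our lower bounds borrow two ideas. The liar understates its value for a resource that it will receive anyway, as in [3], and it is selected by averaging over several candidates, as in [1]. To our knowledge, a tight bound for all rules satisfying only PO and SI has not appeared before.

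## 3 SYSTEM MODEL AND ALLOCATION PROPERTIES

We use the model of [11]. An environment $E$ has a set $\mathcal J$ of $n\ge2$ users, a set $\mathcal E$ of APs, a set $\mathcal S_e$ of servers at each AP $e$, and a set $\mathcal R$ of computing resource types. Server $s$ of AP $e$ has capacity $c_{e,s,r}>0$ for resource $r$, and each AP has one unit of bandwidth. We do not normalize computing capacities, since that is only a choice of units.

A task of user $j$ needs $d_{j,r}>0$ of each resource $r$, and $d^{\rm BW}_{j,e}>0$ of the bandwidth when it runs at AP $e$. Tasks are divisible. We call $E$ a *computing environment* if $\mathcal R\ne\emptyset$ and *bandwidth-only* if $\mathcal R=\emptyset$. In the latter case each AP has one nominal server, and a minimum over $\mathcal R$ is $+\infty$.

With a resource bundle $A$, user $j$ can run

$$u_j(A)=\sum_{e\in\mathcal E}\min\Big\{\frac{A^{\rm BW}_e}{d^{\rm BW}_{j,e}},\ \sum_{s\in\mathcal S_e}\min_{r\in\mathcal R}\frac{A_{e,s,r}}{d_{j,r}}\Big\}\tag{1}$$

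tasks. This function is monotone, concave, and positively homogeneous, and hence superadditive. Let $M_j$ be its value on the entire system.

A task allocation $(x_{j,e,s})\ge0$ is feasible if

$$\sum_j x_{j,e,s}d_{j,r}\le c_{e,s,r}\quad\text{and}\quad\sum_{j,s}x_{j,e,s}d^{\rm BW}_{j,e}\le1\qquad\text{for all }e,s,r.$$

Let $\mathcal U(E)$ be the set of vectors $(\sum_{e,s}x_{j,e,s})_{j\in\mathcal J}$ arising from feasible allocations. It is a downward closed polytope in $\mathbb R^n_+$. It contains $(u_j(A_j))_j$ whenever the bundles $A_1,\dots,A_n$ jointly respect the capacities.

**Definition 1 (Allocation Rule).** A rule maps each reported environment $E$ to a feasible task allocation. We write $X_j(E)$ for the total number of tasks of user $j$. As in [11], rules are non-wasteful: the bundle $F_j(E)$ contains exactly the resources that these tasks need according to the reported demands.

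Suppose that a bundle $F$ is built for $x_e$ tasks at each AP $e$ under demands $d'$. By (1), a user with demands $d$ values it at

$$u(F)=\sum_{e\in\mathcal E}x_e\min\Big\{\frac{d'^{\rm BW}_e}{d^{\rm BW}_e},\ \min_{r\in\mathcal R}\frac{d'_r}{d_r}\Big\}.\tag{2}$$

**Definition 2 (PO, EF, SI).** A rule satisfies PO if $X(E)$ is always undominated in $\mathcal U(E)$. It satisfies EF if always $u_i(F_j(E))\le X_i(E)$, and SI if always $X_j(E)\ge M_j/n$.

**Definition 3 (Incentive Ratio).** The incentive ratio of a rule on a class of environments is the infimum of the numbers $\rho$ such that

$$u_i(F_i(E'))\le\rho\,X_i(E)$$

whenever $E$ and $E'$ belong to the class and differ only in the demands of user $i$. Here $u_i$ is the utility of user $i$ in $E$. The rule satisfies SP if the inequality holds with $\rho=1$.

**Definition 4 (Continuity and Symmetry).** A rule for bandwidth-only environments is *continuous* if $X(E)$ is continuous in the demands. It is *symmetric* if renaming the users and APs only renames the entries of $X(E)$ accordingly.

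**Lemma 1.** *Let $E'$ differ from $E$ only in the demands of user $i$. Put $X=X(E)$, $X'=X(E')$, and $w=u_i(F_i(E'))$. Then $(w,X'_{-i})\in\mathcal U(E)$ and $(0,X_{-i})\in\mathcal U(E')$.*

*Proof.* The bundles $F_j(E')$ respect the capacities, and their utilities in $E$ form the first vector. Deleting the tasks of user $i$ from the allocation for $E$ leaves an allocation that is feasible in $E'$, which gives the second vector. □

## 4 LIMITS OF EXISTING ALLOCATION RULES

### 4.1 Equal Division and Max-Min Rules

Equal division satisfies EF, SI, and SP, so every lower bound must use PO. It was shown in [11] that the direct extension of DRF can violate PO and EF, and that the extension of Task Share Fairness [16] can violate EF and SP.

### 4.2 Maximum Task Product

MTP maximizes $\sum_j\log X_j$ over $\mathcal U(E)$. It satisfies PO, EF, and SI in every environment [11, Theorems 3–5]. The following variant of an example in [3] shows how it can be manipulated.

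Take a bandwidth-only environment with APs 0 and 1. AP 0 can carry $n-1$ tasks of any user. AP 1 can carry one task of user 1, or $\epsilon$ tasks of any other user, where $\epsilon<1$. At most $n$ tasks can run, so MTP gives each user one task.

Now let user 1 report that AP 1 can carry only $\eta\in(\epsilon,1)$ of its tasks. MTP then splits the maximum total $n-1+\eta$ equally. User 1 keeps all of AP 1 and also receives $(n-1)(1-\eta)/n$ tasks at AP 0. Letting $\epsilon,\eta\to0$ shows that the ratio of MTP is at least $2-1/n$.

This example says little about other rules, which could give user 1 a part of AP 0 when it is truthful. A general lower bound must exclude such compensation. It must also prevent the rule from punishing the liar.

## 5 OPTIMAL INCENTIVE RATIO OF FAIR AND EFFICIENT RULES

### 5.1 Impossibility Results

Our first construction has $k$ *specialists*, each of which mainly needs its own resource type, and many *generalists*, which need all $k$ types together. The generalists' SI guarantees leave almost nothing with which to compensate the specialists. Yet a single resource type is useless to a generalist, so a specialist that understates the value of its resource still keeps most of it.

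Fix $n>k\ge2$ and $m\ge2$, and put $N=n-k$. For $0<\eta<N/n$, let

$$\epsilon=\frac\eta k,\qquad g=\frac{k-1}{1+\eta}.$$

The environment $E$ has $m$ APs with one server each, and $\mathcal R=\{1,\dots,k\}$.

- Specialist $j\in\{1,\dots,k\}$ has $d_{j,j}=1$ and $d_{j,r}=\epsilon$ for $r\neq j$.
- Each of the $N$ generalists has $d_{j,r}=1/g$ for all $r$.
- At AP 1, every resource has capacity 1 and every user has bandwidth demand $1/k$.
- At each other AP, every resource has capacity $N(1/\eta+1/g)$ and every user has bandwidth demand $(m-1)/N$.

For a specialist $i$, the environment $E^i$ is obtained by multiplying the computing demands of $i$, and its bandwidth demand at AP 1, by $1/\eta$.

Let $y_j$ be the number of tasks of user $j$ at AP 1, and let $z_j$ be its total at the other APs. As one exception, in $E^i$ we write the number of tasks of user $i$ at AP 1 as $\eta y_i$. By (2), the liar's reported count is then $z_i+\eta y_i$, while its true utility is $z_i+y_i$.

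Let $Y$ be $1/g$ times the sum of $y_j$ over the generalists. In both $E$ and $E^i$, nonnegative vectors $y,z$ are feasible exactly when

$$\sum_jz_j\le N,\qquad y_r+\epsilon\sum_{j\le k,\ j\ne r}y_j+Y\le1\quad(r=1,\dots,k).\tag{3}$$

Indeed, the computing capacities away from AP 1 never bind. Summing the $k$ resource constraints and using $k/g>1$ gives $\sum_jy_j\le k$, so the bandwidth constraint at AP 1 is implied.

From (3), $M_j=N+g$ for a generalist and $M_j=N+1$ for a truthful specialist. For the liar, the reported value is $N+\eta$.

**Lemma 2.** *If a rule satisfies SI, then some specialist $i$ has*

$$X_i(E)\le1+\frac{N(k-g)}{nk}.$$

*Proof.* At most $N+k=n$ tasks can run in $E$. By SI, the generalists receive at least $N(N+g)/n$ of them. The $k$ specialists therefore share at most

$$n-\frac{N(N+g)}n=k+\frac{N(k-g)}n.\qquad\square$$

**Lemma 3.** *If a rule satisfies PO and SI, then every specialist $i$ has $u_i(F_i(E^i))\ge2N/n-2\eta$.*

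*Proof.* Consider the allocation chosen in $E^i$. By (3), every specialist has $y_j\le1$. SI gives $z_i+\eta y_i\ge N/n$, so

$$z_i\ge N/n-\eta>0.\tag{4}$$

It remains to prove the same bound for $y_i$.

**Step 1 ($Y\le k/n$).** Suppose that $Y>k/n$. Every specialist $j\neq i$ then has $y_j\le1-Y<N/n$, so SI forces $z_j>0$. Choose a generalist $\ell$ with $y_\ell>0$. For small $t>0$, make two changes:

- decrease $y_\ell$ and increase $z_\ell$ by $(k-1)t$;
- for each specialist $j\ne i$, increase $y_j$ and decrease $z_j$ by $t$.

All task counts are unchanged, and so is $\sum_jz_j$. At AP 1, user $\ell$ releases $(k-1)t/g=(1+\eta)t$ of every resource. The specialists take at most $(1+(k-1)\epsilon)t<(1+\eta)t$ of each. All resource constraints are now slack, so $y_\ell$ can be increased. This contradicts PO.

**Step 2 (resource $i$ is exhausted at AP 1).** By Step 1, if resource $r$ is exhausted at AP 1, then

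$$y_r\ge1-Y-(k-1)\epsilon\ge N/n-\eta>0.\tag{5}$$

Suppose that resource $i$ is not exhausted, and let $T$ be the set of exhausted resources. For small $t>0$, make two changes:

- increase $y_i$ by $t$ and decrease $z_i$ by $|T|\epsilon t$;
- for each $r\in T$, decrease $y_r$ and increase $z_r$ by $\epsilon t$.

By (4) and (5), all variables stay nonnegative, and $\sum_jz_j$ is unchanged. For $r\in T$, the extra amount $\epsilon t$ of resource $r$ used by $i$ is released by specialist $r$. The remaining resources have slack, so (3) still holds.

The reported count of user $i$ grows by $(\eta-|T|\epsilon)t$, which is positive because $|T|\le k-1$. No other count changes. This contradicts PO.

Hence (5) applies to $r=i$. Adding (4) proves the lemma. □

**Theorem 1.** Let $n>k\ge2$ and $m\ge2$. On environments with $n$ users, $k$ computing resource types, and $m$ single-server APs, every rule satisfying PO and SI has incentive ratio at least

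$$\frac{2k(n-k)}{(k+1)n-k}.$$

For $n\ge4$ and $k=\lfloor\sqrt n\rfloor$, this is at least $2-4/\sqrt n$.

*Proof.* Apply Lemma 3 to the specialist given by Lemma 2. The ratio is at least

$$\frac{2N/n-2\eta}{1+N(k-g)/(nk)}.$$

As $\eta\to0$ we have $k-g\to1$, and this expression tends to $2Nk/(nk+N)$, which is the stated bound. The bound is at least $2\big(1-\frac1{k+1}\big)\big(1-\frac kn\big)$. For $k=\lfloor\sqrt n\rfloor$, both factors in parentheses are at least $1-1/\sqrt n$. □

We next turn to bandwidth-only environments, where the counterexamples of [11] lie. Write $v_{j,e}=1/d^{\rm BW}_{j,e}$, and let $a_{j,e}$ be the bandwidth of user $j$ at AP $e$, so that $X_j=\sum_ev_{j,e}a_{j,e}$. Under PO all bandwidth is allocated. Summing the EF inequalities of a user then shows that PO and EF imply SI.

Let the users be $1,\dots,n$ and the APs be $0,1,\dots,n$. Fix $0<\eta<1/(n+5)$ and put $\epsilon=\eta/n$. In the true environment $E$,

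$$v_{j,0}=v_{j,j}=1,\qquad v_{j,e}=\epsilon\quad(e\ne0,j).$$

Each AP carries at most one task. Hence, for any given rule, we can fix a user $i$ with

$$X_i(E)\le1+1/n.\tag{6}$$

For $t\in[\epsilon,1-\eta]^{\mathcal J\setminus\{i\}}$, let $E(t)$ be the environment in which user $i$ instead reports

$$v_{i,0}=1,\qquad v_{i,i}=\eta,\qquad v_{i,j}=t_j\quad(j\ne0,i).$$

The liar claims to value the other users' APs in order to raise its entitlement. It must choose $t$ so that the rule honors this entitlement at AP 0.

For an allocation in $E(t)$, put $x=a_{i,0}$. Let $B$ be the set of users $j\ne i$ with $a_{j,0}>0$, and let $D=\mathcal J\setminus(B\cup\{i\})$.

**Lemma 4.** *Every Pareto optimal allocation in $E(t)$ has the following properties.*

1. *If $a_{j,0}>0$, then $a_{j,j}=1$. In particular, $X_j>1$ for $j\in B$.*
2. *We have $X_j\le1-a_{i,j}+\eta$ for $j\in D$, and $X_i\le x+\eta+\sum_{j\in D}t_ja_{i,j}$.*
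3. *If $X_i\ge1-\eta$ and every $j\in D$ has $X_j\ge1$ or $t_j=\epsilon$, then $x\ge1-(n+1)\eta$.*

*Proof.* In $E(t)$, all users value AP 0 at 1, and $v_{j,j}>v_{\ell,j}$ for $\ell\ne j$. Suppose that $a_{j,0}>0$ and $a_{\ell,j}>0$ for some $\ell\ne j$. For small $\theta>0$, user $j$ can give $v_{j,j}\theta$ of AP 0 to user $\ell$ in return for $\theta$ of AP $j$. This leaves $X_j$ unchanged and increases $X_\ell$, contradicting PO. Part 1 follows.

A user $j\in D$ holds nothing at AP 0 and at most $1-a_{i,j}$ at AP $j$. The other APs give it at most $(n-1)\epsilon\le\eta$ tasks. By part 1, user $i$ holds nothing at AP $j$ for $j\in B$. This proves part 2.

Under the hypothesis of part 3, every $j\in D$ has $a_{i,j}\le\eta$ or $t_j\le\eta$. Part 2 then gives $1-\eta\le X_i\le x+n\eta$. □

**Theorem 2.** On bandwidth-only environments with $n\ge2$ users and $n+1$ APs, a rule has incentive ratio at least $2n/(n+1)$ in each of the following cases:

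- (I) it satisfies PO and SI, and either it is symmetric or $n=2$;
- (II) it satisfies PO and EF, and it is continuous;
- (III) it satisfies PO and EF, and $n\le5$.

*Proof.* It suffices to find $t$ for which $x\ge1-(n+5)\eta$. Then $x>0$, so $a_{i,i}=1$ by Lemma 4, and the true utility of user $i$ is at least $2-(n+5)\eta$. Comparing with (6) and letting $\eta\to0$ gives the theorem.

We choose $t$ separately in each case. If $B=\emptyset$ for the chosen $t$, then $x=1$. We therefore assume $B\ne\emptyset$ below.

**Case 2.I.** Take $t_j=1-\eta$ for all $j$. SI gives $X_i\ge1-\eta$. Exchanging two users other than $i$, together with their APs, leaves $E(t)$ unchanged. By symmetry, or trivially if $n=2$, all users other than $i$ have the same count. This count exceeds 1 because $B\ne\emptyset$. Part 3 of Lemma 4 applies.

**Case 2.II.** Map the cube $[\epsilon,1-\eta]^{\mathcal J\setminus\{i\}}$ to itself by sending each $t_j$ to the point of $[\epsilon,1-\eta]$ nearest to

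$$t_j+X_j(E(t))-1.$$

This map is continuous, so it has a fixed point $t$ by Brouwer's theorem. At this point, $X_j>1$ implies $t_j=1-\eta$, and $X_j<1$ implies $t_j=\epsilon$.

Take $\ell\in B$. By Lemma 4, $a_{\ell,\ell}=1$ and $X_\ell>1$, so $t_\ell=1-\eta$. User $i$ does not envy $\ell$, and hence $X_i\ge1-\eta$. Part 3 of Lemma 4 applies again.

**Case 2.III.** Take $t_j=1-\eta$ for all $j$, and put $b=|B|$, so that $|D|\le4-b$. A user $j\in D$ does not envy $i$, so $X_j\ge x+a_{i,j}$. Together with part 2 of Lemma 4, this gives

$$a_{i,j}\le(1-x+\eta)/2.$$

Some $\ell\in B$ holds all of AP $\ell$ and at least $(1-x)/b$ of AP 0. Since user $i$ does not envy $\ell$,

$$1-\eta+\frac{1-x}b\le X_i\le x+\eta+\frac{(4-b)(1-x+\eta)}2.$$

Rearranging yields

$$(1-x)\Big(\frac1b+\frac b2-1\Big)\le\frac{7\eta}2.$$

The second factor on the left equals $\frac12+\frac{(b-1)(b-2)}{2b}$, which is at least $\frac12$ for every integer $b\geq1$. Hence $1-x\le7\eta\le(n+5)\eta$. □

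### 5.2 Optimal Rules and Properties

We now match these bounds, beginning with the sharp form of the upper bound in [1].

**Theorem 3.** On environments with $n$ users, the incentive ratio of MTP is exactly $2-1/n$.

*Proof.* The lower bound was shown in Sec. 4.2. For the upper bound, note that the MTP vector is strictly positive and satisfies the first-order condition

$$\sum_j\frac{Z_j}{X_j(E)}\le n\qquad\text{for all }Z\in\mathcal U(E).$$

Applying this condition in $E$ and in $E'$ to the two vectors of Lemma 1 gives

$$\frac w{X_i}+\sum_{j\ne i}\frac{X'_j}{X_j}\le n,\qquad\sum_{j\ne i}\frac{X_j}{X'_j}\le n.$$

By the Cauchy–Schwarz inequality, the second relation implies $\sum_{j\ne i}X'_j/X_j\ge(n-1)^2/n$. Therefore

$$\frac w{X_i}\le n-\frac{(n-1)^2}n=2-\frac1n.\qquad\square$$

**Corollary 1.** (a) Fix $m\ge2$. Over all computing environments with $m$ APs, the least incentive ratio of a rule satisfying PO and SI is 2. This remains true if EF is also required.

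(b) Over all bandwidth-only environments, the least incentive ratio of a rule satisfying PO and EF lies in $[5/3,2]$. It equals 2 among continuous rules and among symmetric rules.

*Proof.* The lower bounds follow from Theorems 1 and 2, using for symmetric rules that PO and EF imply SI in bandwidth-only environments. MTP gives the upper bounds. Its count vector is the unique maximizer of $\prod_jX_j$ over $\mathcal U(E)$. It is therefore symmetric, and it is continuous by Berge's maximum theorem. □

For two users, MTP is not optimal. We improve on it with a midpoint construction in the spirit of Raiffa [13]. For $\{i,j\}=\{1,2\}$, define

$$h_i=\max\{Z_i:\ Z\in\mathcal U(E),\ Z_j\ge M_j/2\}.$$

Equal division is feasible, so $M_i/2\le h_i\le M_i$. The *midpoint rule* selects any Pareto optimal vector that weakly dominates the midpoint of $(h_1,M_2/2)$ and $(M_1/2,h_2)$. Such a vector exists because $\mathcal U(E)$ is compact, convex, and downward closed.

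**Theorem 4.** For two users, the midpoint rule satisfies PO, EF, and SI, and has incentive ratio at most $4/3$. No rule satisfying PO and SI has a smaller ratio, either on computing environments or on bandwidth-only environments. Three APs suffice for the lower bound.

*Proof.* PO holds by construction, and

$$X_i\ge\frac{h_i+M_i/2}2\ge\max\Big\{\frac{M_i}2,\ \frac{3h_i}4\Big\}.$$

This gives SI. By superadditivity, $u_i(F_i)+u_i(F_j)\le M_i$, so EF follows.

Whatever user $i$ reports, user $j$ receives at least $M_j/2$. By Lemma 1, the true utility of user $i$ is then at most $h_i\le\frac43X_i$.

The bandwidth-only lower bound is Case 2.I with $n=2$. To obtain it for computing environments, add one resource of capacity $1/\eta$ at each AP. Let every true demand for it be 1, and let the liar report $1/\eta$. This resource never restricts feasibility, since each AP carries at most one task. By (2), the liar's true utility is still at least $x+a_{i,i}$. Case 2.I uses only PO and SI, so it applies unchanged. □

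## 6 STRATEGY-PROOFNESS WITHOUT SHARING INCENTIVE

Theorem 1 shows that the conflict among PO, SI, and SP persists in computing environments. We now show that the conflict among PO, EF, and SP does not.

Assume $\mathcal R\ne\emptyset$, and put

$$C_r=\sum_{e,s}c_{e,s,r},\qquad\delta_j=\max_{r\in\mathcal R}\frac{d_{j,r}}{C_r}.$$

The *computing share* of user $j$ is $\sigma_j=\delta_jX_j$. Bandwidth constrains the allocation but does not enter the share. Let $\mathcal V(E)$ be the convex, compact set of feasible share vectors. The *Max-Min Computing Share* (MMCS) rule selects any feasible allocation whose share vector, sorted in increasing order, is lexicographically largest.

**Lemma 5.** *(a) Let $\sigma$ be the MMCS share vector. If $\tau\in\mathcal V(E)$ and $\tau_\ell>\sigma_\ell$, then some user $j$ has $\tau_j<\sigma_j\le\sigma_\ell$.*

*(b) If $F$ is a non-wasteful bundle with computing share $\sigma'$ under some demands $d'$, then $\delta_iu_i(F)\le\sigma'$ for every user $i$.*

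*Proof.* (a) Suppose that there is no such $j$, and take a small step from $\sigma$ towards $\tau$. No coordinate that was at most $\sigma_\ell$ decreases, coordinate $\ell$ increases, and all larger coordinates stay above $\sigma_\ell$. The sorted vector improves lexicographically, which is a contradiction.

(b) Let $F$ be built for $X'$ tasks, and let $r$ attain the maximum in $\delta_i$. By (2), $u_i(F)\le X'd'_r/d_{i,r}$. Hence $\delta_iu_i(F)\le X'd'_r/C_r\le\sigma'$. □

**Theorem 5.** On computing environments with any numbers of users, APs, and servers, MMCS satisfies PO, EF, and SP.

*Proof.* PO is immediate from Lemma 5(a).

For EF, suppose that $u_i(F_j)>X_i$. Lemma 5(b) gives $\sigma_j>\sigma_i$. Give $F_j$ to user $i$ in place of $F_i$, and give user $j$ nothing. The share of $i$ increases, and the only share that decreases is that of $j$, which exceeded $\sigma_i$. This contradicts Lemma 5(a).

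For SP, suppose that user $i$ obtains true utility $w>X_i$ in a misreported environment $E'$. Let $\sigma$ and $\sigma'$ be the MMCS share vectors in $E$ and $E'$. By Lemma 5(b),

$$\sigma'_i\ge\delta_iw>\sigma_i.$$

Thus $I=\{p:\sigma'_p>\sigma_p\}$ contains $i$. Choose $\ell\in I$ with the smallest $\sigma_\ell$.

By Lemma 1, the vector $\tau=(\delta_iw,\sigma'_{-i})$ lies in $\mathcal V(E)$, and it exceeds $\sigma$ in every coordinate of $I$. Lemma 5(a) therefore gives a user $j\notin I$ with

$$\sigma'_j<\sigma_j\le\sigma_\ell.$$

Again by Lemma 1, the vector $\tau'=(0,\sigma_{-i})$ lies in $\mathcal V(E')$, and $\tau'_j>\sigma'_j$. Applying Lemma 5(a) in $E'$ gives a user $p$ with $\tau'_p<\sigma'_p\le\sigma'_j$. Either $p=i$ or $\sigma_p<\sigma'_p$, so $p\in I$. But then

$$\sigma'_p>\sigma_p\ge\sigma_\ell\ge\sigma_j>\sigma'_j,$$

which is a contradiction. □

Theorem 5 is consistent with [11, Theorem 1], which concerns rules that must also handle $\mathcal R=\emptyset$. The proof relies on non-wastefulness: users receive only the computing resources that their reported tasks need, even when more are idle.

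## 7 CONCLUSION

We have determined how much manipulation PO and SI force in MEC with multiple APs. The optimal incentive ratio over all environments is 2, already with two APs, and MTP attains it. For two users, the optimum is $4/3$. When tasks need computing resources, dropping SI allows PO, EF, and SP to hold together.

Two questions remain open. Theorem 1 approaches 2 only as the number of resource types grows, and we do not know the optimum for a fixed number of types. In bandwidth-only environments, we do not know whether a rule satisfying PO and EF that is neither continuous nor symmetric can have a ratio in $[5/3,2)$.
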